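\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{Exact Inference with Oracle Power in Two-Way Fixed-Effect Regressions whose Identifying Variation Survives Trimming}
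\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-flip tests in two-way fixed-effect regressions obtain exactness by restricting attention to disjoint contrasts, which can discard much of the identifying variation. This paper constructs a randomized test from overlapping contrasts. Under independent symmetric errors its null rejection probability equals $\alpha$ at every sample size, with arbitrary heteroskedasticity and no moment conditions. Suppose there are $k$ further controls, and deleting any $(k+1)^{2/3}n^{11/12}\log n$ observations removes a vanishing share of the identifying variation. Then, under bounded fourth moments and variances bounded away from zero, the test is locally asymptotically equivalent to the least-squares $t$-test with known error variances. No further condition on leverage, degrees or connectivity is needed. The exponent $11/12$ cannot be lowered below $1/5$. On some designs covered by the result, every sign-flip test on disjoint supports falls short of this power. A Lehmann--Stein-type conjecture of Halkiewicz therefore fails as a bound on power. Its structural counterpart holds in every linear design: up to null sets, each test with null rejection probability identically $\alpha$ is $\alpha$ plus a finite sum of terms that are odd under nuisance-free sign flips.
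\end{abstract}

\section{Introduction}\label{sec:intro}

Finite-sample validity can look expensive in a worker--firm regression. \citet{H2026} obtains it by flipping the signs of contrasts on disjoint cycles of the mobility graph. For a match-level treatment on a public employer--employee network, his packing retains $51\%$ of the identifying variation. Merging supports recovers the rest, but leaves too few usable signs. He conjectures that a limit of this kind binds every exact test. This paper shows that, when the identifying variation survives trimming, the asymptotic loss comes from disjointness and can be avoided.

Consider the model
\begin{equation}\label{eq:model}
Y=x\beta+D\gamma+\varepsilon,\qquad D=[D_0,\;X_0],
\end{equation}
with $n$ observations, a scalar treatment $x$, two-way (worker and firm) dummies $D_0$, and $k\ge0$ further controls $X_0$. Write $\tx=M_Dx$ for the residualized treatment and $V_n=\tx'\tx>0$ for the identifying variation. If the observations in $S$ are deleted and the regression is run again, the identifying variation becomes
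\[
V(S):=\min_{\mu\in\col(D)}\sum_{i\notin S}(x_i-\mu_i)^2 .
\]
Our condition on the design concerns the \emph{trimmed share}
\begin{equation}\label{eq:trim}
\kappa_n(m):=\min_{|S|\le m}\frac{V(S)}{V_n},
\qquad\text{evaluated at}\qquad
m_n:=(k+1)^{2/3}\,n^{11/12}\log n .
\end{equation}
For bounded $k$, the condition $\kappa_n(m_n)\to1$ holds whenever no vanishing fraction of the sample is responsible for a non-vanishing fraction of $V_n$.

The main result is Theorem~\ref{thm:main}. It gives a randomized test of $\beta=\beta_0$ whose null rejection probability is exactly $\alpha$, for every $n$ and all independent symmetric errors or error blocks. For errors with bounded fourth moments, nondegenerate variances and bounded block sizes, the test also has the following power. If $\kappa_n(m_n)\to1$, it agrees asymptotically with the least-squares $t$-test that knows the error covariance. If $\kappa_n(m_n)\to\kappa>0$, its Pitman efficiency under homoskedasticity is at least $\kappa$. The mobility graph is otherwise arbitrary. It may have bottlenecks, hubs and long chains, and the average leverage may tend to one.

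The proof has two parts. The first makes overlap compatible with exactness (Section~\ref{sec:contrasts}). Write the score as a sum of small contrasts that annihilate $D$. An odd bounded function of one contrast has null mean zero, even after it is multiplied by a bounded function of the contrasts that do not meet it. We take the multiplier to be the solution of Stein's equation for the rejection region of the $t$-test. The sum of these mean-zero terms then reproduces the $t$-test minus $\alpha$, multiplied by a self-normalized cutoff. The error is small \emph{at every outcome vector}, so a slight shrinkage turns the sum into an exact test.

The second part finds the small contrasts (Section~\ref{sec:cycles}). We project the treatment on short cycles, with a penalty and a cap on how heavily each observation is used. If this loses variation, the optimality conditions and a low-diameter partition of the graph produce a small set of observations whose deletion loses about as much (Theorem~\ref{thm:cover}). Trimming at a polynomial scale cannot be avoided: for each $a<1/5$ there are designs with $\kappa_n(n^a)\to1$ in which no valid test has positive efficiency uniformly in $\gamma$ (Proposition~\ref{prop:ring}).

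Section~\ref{sec:limit} returns to the conjecture. On a sequence of designs with three observations per worker and per firm, every sign-flip test on disjoint supports stays a fixed distance below the power of our test (Proposition~\ref{prop:gap}). Sign flips nevertheless generate all tests of exact size, once flips on overlapping sets may be added together (Theorem~\ref{thm:complete}).

\paragraph{What is new.} Annihilating contrasts, their cycle-space description and the capture ratio are taken from \citet{H2026}, who builds on \citet{Pouliot2026}. The leave-a-neighborhood-out expansion is Stein's method for local dependence \citep{Stein1972,BaldiRinott1989,ChenShao2004}. The graph partition is that of \citet{CKR2005}. The contributions are the use of the Stein expansion itself as an exact test, the approximation of the treatment by short cycles in terms of $\kappa_n(m)$, and the resulting efficiency theorem for arbitrary two-way graphs. We also prove the two lower bounds above and extend the completeness theorem of \citet{LehmannStein1949} for sign changes to models with nuisance regressors.

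\section{Background on exactness and capture}\label{sec:background}

The design $(x,D)$ and the level $\alpha\in(0,1)$ are fixed. Put $r:=Y-x\beta_0$ and $\cZ:=\ker(D')$. For a set $A$ of observations, let $\cZ_A$ consist of the vectors in $\cZ$ supported on $A$, and let $\Pi_A$ be the orthogonal projection on $\cZ_A$. Thus $V(S)=\|\Pi_{S^c}x\|^2$. As in \citet{H2026}, write $\lambda_n:=\max_i\tx_i^2/V_n$.

The observations are partitioned into known error blocks of size at most $\bar b$. Singleton blocks are the leading case. The blocks need not be nested in workers or firms.

\begin{assumption}[Blockwise symmetric errors]\label{ass:sym}
The block subvectors of $\varepsilon$ are independent, and each has the same law as its negative.
\end{assumption}

A test is a measurable function $\varphi(r)\in[0,1]$, the probability of rejecting. It is \emph{valid} if $\E\varphi\le\alpha$ under $H_0:\beta=\beta_0$, for every $\gamma$ and every law in Assumption~\ref{ass:sym}. It is \emph{exact} if equality always holds. Sign-flip tests are valid, and become exact when randomized at the critical value. Power is computed under a separate condition, which does not include symmetry.

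\begin{assumption}[Regular errors]\label{ass:reg}
The block subvectors of $\varepsilon$ are independent with mean zero. Uniformly in $n$, the block size $\bar b$ and the moments $\E\varepsilon_i^4$ are bounded, and the least eigenvalue of $\Omega:=\Var(\varepsilon)$ is bounded away from zero.
\end{assumption}

Let $z:=z_{1-\alpha/2}$. For $0\ne w\in\cZ$, define an infeasible test and its capture by
\[
\varphi^w:=\one\big\{|w'r|>z\,(w'\Omega w)^{1/2}\big\},
\qquad
\kappa(w):=\frac{(w'x)^2}{\|w\|^2\,V_n}\in[0,1].
\]
The \emph{oracle test} is $\varphi^{\tx}$, the least-squares $t$-test with the true standard error. If $\varepsilon\sim N(0,\sigma^2I)$ and $\beta=\beta_0+h\sigma/\sqrt{V_n}$, the power of $\varphi^w$ is $\cP(h\sqrt{\kappa(w)})$, where
\[
\cP(h):=\Phi(h-z)+\Phi(-h-z).
\]
By the Neyman--Pearson lemma, no valid test has average power above $\cP(h)$ at the two alternatives $\pm h$.

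\section{Exact inference via overlapping contrasts}\label{sec:contrasts}

In this section $D$ may be any matrix.

\begin{definition}[Contrast cover]\label{def:cover}
A \emph{contrast cover} consists of unit vectors $v_1,\ldots,v_C\in\cZ$ and weights $\theta_c>0$, chosen from the design, with $w:=\sum_c\theta_cv_c\ne0$. Write $c\sim d$ if some error block meets the supports of both $v_c$ and $v_d$; in particular $c\sim c$. The \emph{overlap} and the \emph{overlap index} of the cover are
\[
\delta:=\max_c\sum_{d\sim c}\theta_d,
\qquad
\Lambda:=\frac{\delta^2\sum_c\theta_c}{\|w\|^3}.
\]
\end{definition}

For $C$ equally weighted contrasts that share no block, $\Lambda=C^{-1/2}$. In general $\Lambda$ plays the role of a Lyapunov ratio.

Put $U_c:=v_c'r$ and $\zeta_c:=\theta_cU_c$, and define
\[
T:=\sum_c\zeta_c=w'r,\qquad
Q:=\sum_c\sum_{d\sim c}\zeta_c\zeta_d,\qquad
R:=\delta^2\sum_c\theta_c|U_c|^3 .
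\]
Here $Q$ is the familiar variance estimator that sums over dependent pairs \citep{Conley1999}. It may be negative. Let $T_c,Q_c,R_c$ be the same three statistics after every $U_d$ with $d\sim c$ has been set to zero.

Fix a tuning constant $K\ge1$. Smooth the rejection region of the $t$-test by
\[
\psi(s):=\min\{1,\;K(|s|-s_K)_+\},
\]
where $s_K\in(z-1/K,z)$ is chosen so that $\int\psi\,d\Phi=\alpha$. The function
\begin{equation}\label{eq:stein}
f(s):=e^{s^2/2}\int_s^\infty(\psi(y)-\alpha)e^{-y^2/2}\,dy
\qquad\text{solves}\qquad sf(s)-f'(s)=\psi(s)-\alpha .
\end{equation}
Let $\chi(y):=\min\{1,(2-2y)_+\}$. For $\rho\ge0$ set
\[
H(t,q,\rho):=q^{-1/2}f(tq^{-1/2})\,\chi(K^3\rho\,q^{-3/2})\quad\text{if }q>0,
\]
and $H:=0$ if $q\le0$. The test is built from the leave-out sum
\begin{equation}\label{eq:F}
F(r):=\sum_c\zeta_c\,\one\{\delta^3|U_c|^3\le R_c\}\,H(T_c,Q_c,R_c).
\end{equation}

\begin{lemma}[Uniform Stein expansion]\label{lem:stein}
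Let $\Psi(r):=\{\psi(T/\sqrt Q)-\alpha\}\,\chi(K^3RQ^{-3/2})$ if $Q>0$, and $\Psi(r):=0$ otherwise. Each summand in \eqref{eq:F} is a bounded function of $r$. There is a constant $\Gamma$, depending only on $\alpha$, such that for every cover and every $K\ge1$,
\[
\sup_{r\in\R^n}|F(r)-\Psi(r)|\le\Gamma/K .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The lemma is deterministic. This is why exactness will need no moment or tail condition.

\begin{theorem}[Finite-sample exactness]\label{thm:exact}
For every cover and every $K\ge1$, the function
\begin{equation}\label{eq:test}
\varphi:=\alpha+\Big(1+\frac{\Gamma}{K\min\{\alpha,1-\alpha\}}\Big)^{-1}F
\end{equation}
takes values in $[0,1]$ and is an exact test. It depends on $r$ only through $M_Dr$ and is invariant to rescaling $r$.
\end{theorem}

\begin{proof}
Since $-\alpha\le\Psi\le1-\alpha$, Lemma~\ref{lem:stein} gives $0\le\varphi\le1$. Under $H_0$ we have $U_d=v_d'\varepsilon$ for all $d$. Fix $c$, and change the sign of every error block that meets the support of $v_c$. This preserves the law of $\varepsilon$, changes the sign of $U_c$, and leaves $(T_c,Q_c,R_c)$ unchanged. The $c$th summand of \eqref{eq:F} is therefore bounded and symmetric, so $\E F=0$. The invariance claims follow from the definitions.
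\end{proof}

\begin{remark}[Confidence sets and a nonrandomized version]
With one auxiliary uniform variable $\mathsf U$, the set $\{\beta_0:\varphi(Y-x\beta_0)<\mathsf U\}$ has coverage exactly $1-\alpha$. One may instead reject when $Q>0$, $|T|\ge(z+1/K)\sqrt Q$ and $2K^3R\le Q^{3/2}$. The indicator of this event is at most $\alpha+\Psi$. Its null probability is thus at most $\alpha+\Gamma/K$, uniformly over Assumption~\ref{ass:sym}.
\end{remark}

\subsection{Local power}

\begin{theorem}[Local power of a cover]\label{thm:power}
Take covers with sums $w_n$ and indices $\Lambda_n\to0$. Let $\varphi_n$ be the test \eqref{eq:test} with $K_n=\max\{1,\Lambda_n^{-1/6}\}$. Under Assumption~\ref{ass:reg}, $w_n'\varepsilon/(w_n'\Omega w_n)^{1/2}\Rightarrow N(0,1)$. If also $\beta-\beta_0=O(V_n^{-1/2})$, then $\E|\varphi_n-\varphi^{w_n}|\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
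\end{proof}

The design problem is now to approximate $\tx$ by a sum of contrasts with a small overlap index. The supports need not be disjoint, and they need not be unions of error blocks.

\section{Two-way designs and short cycles}\label{sec:cycles}

Let $G$ be the bipartite multigraph with a vertex for each worker and firm and an edge for each observation. An oriented simple cycle $c$, possibly a pair of parallel edges, defines a vector $z_c$. Its entries are $+1$ on edges traversed from worker to firm, $-1$ on edges traversed the other way, and $0$ elsewhere. These vectors span $\ker(D_0')$ \citep[Proposition~4.1]{H2026}. The space $\col(D_0)$ consists of the vectors $\mu_i=p(\text{worker of }i)-p(\text{firm of }i)$, for functions $p$ on the vertices.

Thus $\tx$ is always a sum of cycles, but those cycles may be long and may all pass through the same few edges. The next theorem controls both problems by the trimmed share.

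\begin{theorem}[Short-cycle cover]\label{thm:cover}
Consider any design \eqref{eq:model}. Let $m>0$ and $\eta>0$ satisfy $\sqrt{\kappa_n(m)}>4\eta$, and put
\[
\kappa_0:=\big(\sqrt{\kappa_n(m)}-4\eta\big)^2,\qquad
J:=\Big\lceil\frac{4n\log(2en)}{m\eta}\Big\rceil,\qquad
L:=3J(k+1).
\]
There is a cover, each of whose contrasts combines at most $k+1$ cycles of length at most $3J$, such that $w'x>0$ and
\[
\kappa(w)\ge\kappa_0,\qquad
\Lambda\le\frac{4\bar b^{\,2}L^4n^{3/2}}{m^2\kappa_0^3}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

In words, variation that survives every deletion of $m$ observations can be carried by lightly overlapping cycles of length about $(n/m)\log n$. The cover solves the concave quadratic program \eqref{eq:QP}.

\begin{theorem}[Exactness with oracle power]\label{thm:main}
For every sequence of designs \eqref{eq:model} there are tests $\varphi_n$, exact at every $n$ and depending on $r$ only through $M_Dr$, with the following properties. Let Assumption~\ref{ass:reg} hold, let $\beta-\beta_0=O(V_n^{-1/2})$, and let $m_n$ be as in \eqref{eq:trim}.
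\begin{enumerate}[label=(\roman*)]
\item If $\liminf\kappa_n(m_n)>0$, there are $w_n\in\cZ$ with $\kappa(w_n)\ge\kappa_n(m_n)-o(1)$ and $\E|\varphi_n-\varphi^{w_n}|\to0$. In particular, if $\Omega=\sigma^2I$ and $\beta=\beta_0+h\sigma/\sqrt{V_n}$, then
\[
\E\varphi_n\ge\cP\big(h\sqrt{\kappa_n(m_n)}\big)-o(1).
\]
\item If $\kappa_n(m_n)\to1$, then $\E|\varphi_n-\varphi^{\tx}|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Under (ii), finite-sample exactness has no first-order cost relative to knowing the standard error of least squares. Since Assumption~\ref{ass:reg} permits skewed errors, in either case the test also has limiting null rejection probability $\alpha$ without symmetry.

\begin{remark}[Exactness with skewed errors]
Let $k=0$ and let blocks be singletons. Each contrast is then a single cycle, so its null score is a sum of within-worker error differences. If the errors are independent, and identically distributed within each worker, these differences are independent and symmetric. This is the pairing argument of \citet[Proposition~3.9]{H2026}. The proof of Theorem~\ref{thm:exact} then shows that the same test is exact for all such errors, including i.i.d.\ errors of any shape.
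\end{remark}

\subsection{Which designs are covered}

For a vertex set $P$, let $\vol(P)$ be the sum of its degrees and $\partial P$ the set of edges leaving it. The conductance of $G$ is $\tau_n:=\min\{|\partial P|/\vol(P):0<\vol(P)\le n\}$.

\begin{proposition}[Primitive conditions]\label{prop:prim}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose the treatment is drawn as $x=D\pi+v$ with $v\sim N(0,\sigma_v^2I)$, $\sigma_v>0$. If $(n-\operatorname{rank}D)/(m_n\log n)\to\infty$, then $\kappa_n(m_n)\to1$ in probability.
\item Suppose $k=0$ and the treatment is arbitrary. If $n\lambda_n$ and $1/\tau_n$ are both $O(n^{1/36})$, then $\kappa_n(m_n)\to1$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Part (a) asks only for residual degrees of freedom, and allows $\operatorname{rank}(D)/n\to1$. The next result shows that the usual condition $\lambda_n\to0$ cannot replace trimming. Neither can robustness to a bounded or logarithmic number of deletions.

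\begin{proposition}[Polynomial trimming is needed]\label{prop:ring}
For every $a<1/5$ there is a sequence of designs with $k=0$, singleton blocks, $\lambda_n\to0$ and $\kappa_n(n^a)\to1$, in which every sequence of valid tests satisfies
\[
\inf_\gamma\int\E_{h,\gamma}\varphi_n\,d\Phi(h)\le\alpha+o(1).
\]
Here $\E_{h,\gamma}$ refers to $\varepsilon\sim N(0,I)$ and $\beta=\beta_0+h/\sqrt{V_n}$. The bound holds even if validity is required only for independent centered Gaussian errors with variances in $[1,2]$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\section{The sign-flip limit and completeness}\label{sec:limit}

\citet[Remark~B.2]{H2026} conjectures, by analogy with Lehmann and Stein, that sign flips of the biconnected components of $G$ account for the local power of any exact test. The statement is informal. One can read it as a bound on power or as a description of the form of exact tests. We treat the two readings in turn.

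\subsection{Disjoint supports lose power}

A \emph{support sign-flip test} is a function of $(\Pi_{A_1}r,\ldots,\Pi_{A_C}r)$, for disjoint sets $A_c$ chosen from the design, whose average over the $2^C$ sign changes of these vectors is everywhere at most $\alpha$. This includes the component-flip tests. It also includes every test in \citet[Theorem~3.3]{H2026}, for any packing and any statistic.

\begin{proposition}[A power gap]\label{prop:gap}
There is a sequence of designs with a binary treatment, $k=0$, singleton blocks, three observations per worker and per firm, and $\kappa_n(m_n)\to1$, with the following property. For each $h>0$ there is $\epsilon>0$ such that, under $\varepsilon\sim N(0,I)$, every support sign-flip test has average power at most $\cP(h)-\epsilon$ at $\beta_0\pm h/\sqrt{V_n}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

On these designs the exact test of Theorem~\ref{thm:main} has limiting power $\cP(h)$. The conjecture thus fails as a bound on power, even if components may be split into arbitrary disjoint supports.

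\subsection{Every exact test is a sum of sign-flip terms}

\begin{theorem}[Completeness with nuisance regressors]\label{thm:complete}
Let $D$ be any matrix, and let $\mathcal A$ be the family of unions of error blocks. The following are equivalent for a test $\varphi$.
\begin{enumerate}[label=(\alph*)]
\item $\E\varphi=\alpha$ under $H_0$, for every $\gamma$ and every law in Assumption~\ref{ass:sym} that has a Lebesgue density.
\item There are bounded measurable functions $f_A$, each odd in its first argument, such that for Lebesgue-almost every $r$,
\[
\varphi(r)=\alpha+\sum_{A\in\mathcal A}f_A\big(\Pi_Ar,\;r_{A^c}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Each term changes sign when the residuals computed within $A$ are flipped and the data outside $A$ are held fixed. The theorem says that exact size has no other source, even for tests that are not invariant to $\gamma$. Different terms may use overlapping sets, and the test \eqref{eq:test} exploits this freedom.

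\section{Discussion}\label{sec:discussion}

\paragraph{Summary.} With regular errors, exactness has no first-order cost in a two-way design whose identifying variation survives the deletion of $m_n$ observations. The capture ratio of a packing measures the efficiency of one construction. It is not an upper bound for exact inference. The power guarantee here is asymptotic, and its constants and rates are too weak to be informative at ordinary sample sizes. When $\kappa_n(m_n)\to0$ we make no power claim, so the results do not replace those of \citet{H2026} for concentrated designs.

\paragraph{Relation to existing methods.} The exact $t$-test of \citet{Pouliot2026} and its fixed-effect specialization project off all transformed nuisance regressors for one group of transformations. The tests of \citet{LeiBickel2021} and \citet{WenWangWang2025} assume exchangeable errors and restrict the ratio of regressors to observations. \citet{DutzZhang2025} study which null hypotheses admit randomization tests. Theorem~\ref{thm:complete} fixes the hypothesis and describes all tests of exact size; it does not describe conservative tests.

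\citet{RomanoWolf2000} and \citet{DGG2025} combine finite-sample validity with efficiency by enlarging a normal interval, using known bounds on the support or on moments. No such bound enters our test. In the many-covariate literature validity is asymptotic. \citet{CJN2018} require leverage below one half, while \citet{KSS2020} and \citet{Jochmans2022} keep it away from one and restrict the size of the regression function.

Short cycles and low-congestion cycle covers are studied in graph algorithms by \citet{Chu2018} and \citet{ParterYogev2019}. \citet{LSY2019} obtain short cycles from low-diameter partitions. Those results decompose or cover the edge set. Theorem~\ref{thm:cover} approximates a prescribed circulation in Euclidean norm.

\paragraph{Open problems.} The best trimming exponent for bounded $k$ lies between $1/5$ and $11/12$, and we do not know its value. A practical implementation would need sharper constants in Lemma~\ref{lem:stein} and a fast method for choosing the cover. Section~\ref{sec:contrasts} applies to three or more high-dimensional factors, but Theorem~\ref{thm:cover} uses the graph structure of two.

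\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:stein} (Uniform Stein expansion)}

Write $\lesssim$ for inequality up to a constant depending only on $\alpha$.

\emph{Step 1: bounds on $H$.} The function $f$ is odd. For $s\ge z+1$,
\[
f(s)=(1-\alpha)\int_0^\infty e^{-sy-y^2/2}\,dy,
\qquad\text{so}\qquad |f^{(j)}(s)|\le j!\,s^{-j-1}.
\]
On $[-z-1,z+1]$, \eqref{eq:stein} bounds $f$ and $f'$, and $f''=f+sf'-\psi'$ almost everywhere. Hence $|f|+|f'|+|sf'|\lesssim1$ and $|f''|\lesssim K$ on $\R$.

The function $H$ vanishes unless $q>K^2\rho^{2/3}$. Thus $|H|\lesssim1/(K\rho^{1/3})$ for $\rho>0$, and
\begin{equation}\label{eq:term}
\big|\zeta_c\one\{\delta^3|U_c|^3\le R_c\}H(T_c,Q_c,R_c)\big|\lesssim\frac{\theta_c}{\delta K}.
\end{equation}
If $R_c=0$ the left side is zero. This proves boundedness. For $\rho\in[1/2,1]$, we have $q\gtrsim K^2$ wherever $H\ne0$. Differentiating, and using $|y\chi'(y)|\le2$, gives on this range
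\begin{equation}\label{eq:Hbounds}
|H|+|\partial_tH|+|\partial_t^2H|+|\partial_qH|+|\partial_\rho H|\lesssim1/K .
\end{equation}
The last three terms are understood as Lipschitz constants.

\emph{Step 2: overlap sums.} If $R=0$, then $F=\Psi=0$. Otherwise both are unchanged when $r$ is multiplied by a positive number, so assume $R=1$. Put
\[
p_c:=\delta^2\theta_c|U_c|^3,\qquad a_c:=\sum_{d\sim c}|\zeta_d| .
\]
Then $\sum_cp_c=1$, $\;1-R_c=\sum_{d\sim c}p_d$, and $|T-T_c|\le a_c$. H\"older's inequality gives $a_c^3\le\delta^2\sum_{d\sim c}\theta_d|U_d|^3\le1$. Exchanging the order of summation,
\begin{equation}\label{eq:sum1}
\sum_c\theta_c(1-R_c)\le\delta,\qquad
\sum_c|\zeta_c|(1-R_c)=\sum_dp_da_d\le1 .
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:sum2}
\sum_c|\zeta_c|a_c^2\le\sum_c\sum_{d\sim c}\sum_{d'\sim c}\theta_c\theta_d\theta_{d'}\frac{|U_c|^3+|U_d|^3+|U_{d'}|^3}{3}\le R=1 .
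\end{equation}
Each pair that occurs in $Q$ but not in $Q_c$ has a member adjacent to $c$. So $|Q-Q_c|\le2\sum_{d\sim c}|\zeta_d|a_d$, and
\begin{equation}\label{eq:sum3}
\sum_c|\zeta_c|\,|Q-Q_c|\le2\sum_d|\zeta_d|a_d^2\le2 .
\end{equation}

\emph{Step 3: exceptional terms.} Call $c$ good if $R_c\ge1/2$, and bad otherwise. By \eqref{eq:sum1},
\[
\sum_{c\text{ bad}}\theta_c\le2\delta,\qquad\sum_{c\text{ bad}}|\zeta_c|\le2 .
\]
By \eqref{eq:term}, the bad terms contribute $\lesssim1/K$ to $F$. If $c$ is good and its indicator is zero, then $\delta^2U_c^2>1/2$, so $|\zeta_c|\le2p_c$. With \eqref{eq:Hbounds} this gives
\[
\Big|F-\sum_{c\text{ good}}\zeta_cH(T_c,Q_c,R_c)\Big|\lesssim1/K .
\]

\emph{Step 4: expansion.} Let $H^0:=H(T,Q,1)$ and $H^1:=\partial_tH(T,Q,1)$. For good $c$, \eqref{eq:Hbounds} gives
\[
\big|H(T_c,Q_c,R_c)-H^0+(T-T_c)H^1\big|\lesssim K^{-1}\big(a_c^2+|Q-Q_c|+1-R_c\big).
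\]
Multiply by $|\zeta_c|$ and sum. By \eqref{eq:sum1}--\eqref{eq:sum3}, the total error is $\lesssim1/K$. The sum of $|\zeta_c|\,|H^0-(T-T_c)H^1|$ over bad $c$ is also $\lesssim1/K$. Hence $F$ differs by $\lesssim1/K$ from
\[
\sum_c\zeta_c\{H^0-(T-T_c)H^1\}=TH^0-QH^1 .
\]
By \eqref{eq:stein}, the right side equals $\Psi$. \qed

\subsection{Proof of Theorem~\ref{thm:power} (Local power of a cover)}

Rescaling all weights does not change the test, so take $\|w\|=1$. Then $\sum_c\theta_c\ge1$, and
\[
\max_i|w_i|\le\delta\le\Lambda^{1/2}\to0 .
\]
Lyapunov's theorem, applied to the blocks, gives the normal limit. Since the contrasts lie in $\cZ$, we may replace $r$ by $y+\varepsilon$, where $y:=(\beta-\beta_0)\tx$ has bounded norm.

Assumption~\ref{ass:reg} bounds $\E(v'\varepsilon)^4$ uniformly over unit vectors $v$. Hence $\max_c\E|U_c|^3=O(1)$ and $\E R=O(\Lambda)$. Therefore $K^3R=O_p(\Lambda^{1/2})=o_p(1)$.

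Next, $Q=(y+\varepsilon)'W(y+\varepsilon)$, where $W:=\sum_c\sum_{d\sim c}\theta_c\theta_dv_cv_d'$. If $i$ and $j$ lie in one block, then $v_{ci}v_{dj}\ne0$ implies $c\sim d$, so $W_{ij}=w_iw_j$. Thus $\E\varepsilon'W\varepsilon=w'\Omega w$. Since $|v_c'v_e|\le\one\{c\sim e\}$,
\[
\|W\|_F^2\le\sum_c\sum_{d\sim c}\sum_{e\sim c}\sum_{e'\sim e}\theta_c\theta_d\theta_e\theta_{e'}\le\delta^3\sum_c\theta_c=\delta\Lambda\to0 .
\]
In $\varepsilon'W\varepsilon$ the within-block terms are independent, and the terms for distinct unordered pairs of blocks are uncorrelated. Bounded block sizes and fourth moments give $\Var(\varepsilon'W\varepsilon)=O(\|W\|_F^2)$. The terms involving $y$ are $O_p(\|W\|_F)$. Hence $Q=w'\Omega w+o_p(1)$, and $w'\Omega w$ is bounded away from zero.

It follows that the cutoff $\chi$ in $\Psi$ equals one with probability tending to one. By Lemma~\ref{lem:stein}, $\varphi_n=\psi(T/\sqrt Q)+o_p(1)$. Also $T/\sqrt Q=T/(w'\Omega w)^{1/2}+o_p(1)$, and $\psi(s)=\one\{|s|>z\}$ unless $|s|$ is within $1/K$ of $z$. The variable $T/(w'\Omega w)^{1/2}$ is a bounded deterministic shift of an asymptotically standard normal one. So $\varphi_n-\varphi^{w}\to0$ in probability, and in mean. \qed

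\subsection{Proof of Theorem~\ref{thm:cover} (Short-cycle cover)}

Rescale $x$ so that $V_n=1$, and note that $\eta<1$. Call an oriented simple cycle \emph{short} if it has at most $3J$ edges. For a vector $u$, let $|u|$ denote its coordinatewise absolute value.

\emph{Step 1: the program.} Consider the cone of vectors $t=(t_c)\ge0$, indexed by short cycles, such that $u(t):=\sum_ct_cz_c$ satisfies $X_0'u(t)=0$. It is generated by finitely many extreme rays. Since there are $k$ equality constraints, each extreme ray has at most $k+1$ nonzero coordinates. Let $\mathcal U$ be the set of vectors $u(t)/\|u(t)\|$, for $t$ on an extreme ray with $u(t)\ne0$. Each $u\in\mathcal U$ lies in $\cZ$ and has at most $L$ nonzero entries.

For weights $\theta=(\theta_u)_{u\in\mathcal U}\ge0$, put $w:=\sum_u\theta_uu$ and $g:=\sum_u\theta_u|u|$. With $B:=2L\sqrt n/m$, solve
\begin{equation}\label{eq:QP}
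\max_{\theta\ge0}\;2x'w-\|g\|^2
\qquad\text{subject to}\qquad
\sum_{u:\,i\in\supp(u)}\theta_u\le B\quad\text{for all }i .
\end{equation}
The objective is concave and the feasible set is a compact polyhedron. At a maximizer, call $i$ \emph{saturated} if its constraint binds. The Kuhn--Tucker conditions give $\nu\ge0$, zero on unsaturated edges, with
\begin{equation}\label{eq:KKT}
x'u\le g'|u|+\sum_{i\in\supp(u)}\nu_i\qquad(u\in\mathcal U),
\end{equation}
and equality when $\theta_u>0$. Multiplying by $\theta_u$ and summing gives $x'w\ge\|g\|^2$. Also $x'w=\tx'w\le\|w\|$ and $|w|\le g$. Hence
\begin{equation}\label{eq:chain}
\|g\|^2\le x'w\le\|w\|\le\|g\|\le1,
\qquad
\sum_u\theta_u\le\|g\|_1\le\sqrt n .
\end{equation}
So at most $L\sqrt n/B=m/2$ edges are saturated. Let $G'$ be $G$ with these edges removed.

\emph{Step 2: short closed walks.} Consider the face of the cone on which $t_c=0$ unless $c$ lies in $G'$. Its extreme rays are extreme rays of the cone. On each of them, \eqref{eq:KKT} gives
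\[
\sum_ct_c\,x'z_c=x'u(t)\le g'|u(t)|\le\sum_ct_c\,g'|z_c| .
\]
The inequality between the outer terms is linear in $t$, so it holds on the whole face. By Farkas' lemma there is $\pi\in\R^k$ such that $x^\pi:=x-X_0\pi$ satisfies
\[
z_c'x^\pi\le g'|z_c|\qquad\text{for every short cycle }c\text{ of }G'.
\]
A closed walk decomposes into simple cycles and edges traversed back and forth. Thus, along any closed walk in $G'$ with at most $3J$ steps, the signed sum of $x^\pi$ is at most the sum of $g$, counted with multiplicity.

\emph{Step 3: a low-diameter partition.} Give edge $i$ of $G'$ the length $l_i:=g_i+n^{-1/2}$. The total length is at most $2\sqrt n$. Put $\Delta:=4\sqrt n\log(2en)/m$. Following \citet{CKR2005}, draw a radius uniformly from $[0,\Delta]$ and, independently, a uniform ordering of the vertices. Assign each vertex to the first vertex in the ordering whose closed ball of that radius contains it. Call that vertex its center.

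Fix an edge $i$, and rank the at most $2n$ vertices by distance to its nearer endpoint. The endpoints receive different centers only if the first ball to contain either of them contains just one. For this to be the ball of the $j$th ranked vertex, the radius must lie in an interval of length at most $l_i$. That vertex must also precede the $j-1$ vertices ranked before it. This has probability at most $l_i/(j\Delta)$.

The expected number of edges whose endpoints have different centers is therefore at most $2\sqrt n\log(2en)/\Delta=m/2$. Fix an outcome with at most $m/2$ such edges. Let $S$ consist of these and the saturated edges, so that $|S|\le m$. Each vertex is joined to its center by a path in $G'$ of length at most $\Delta$. This path has $g$-sum at most $\Delta$, and at most $\Delta\sqrt n\le J$ edges.

\emph{Step 4: all cycles.} Let $c$ be an oriented simple cycle of $G-S$ with $s$ edges. All its vertices have the same center. If $s>J$, divide it into at most $2s/J$ arcs of at most $J$ edges each. Join every division point to the center by the path from Step~3. This produces one closed walk in $G'$ per arc, with at most $3J$ steps.

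Add the inequalities of Step~2 for these walks. Each connecting path is used once in each direction, so its signed contributions cancel. Since $\Delta/J\le\eta n^{-1/2}$,
\[
z_c'x^\pi\le g'|z_c|+\frac{4\Delta s}{J}\le\sum_{i\in c}\big(g_i+4\eta n^{-1/2}\big).
\]
For $s\le J$ the final bound holds directly by Step~2.

Replace each edge $i\notin S$ by two opposite arcs. Give the worker-to-firm arc the cost $g_i+4\eta n^{-1/2}-x^\pi_i$, and the reverse arc the cost $g_i+4\eta n^{-1/2}+x^\pi_i$. We have shown that no directed cycle has negative cost. Shortest-path distances therefore give a vertex function $p$ whose increase along each arc is at most its cost. The corresponding $\mu\in\col(D_0)$ satisfies
\[
|x^\pi_i-\mu_i|\le g_i+4\eta n^{-1/2}\qquad(i\notin S).
\]
Hence $\sqrt{\kappa_n(m)}\le\sqrt{V(S)}\le\|g\|+4\eta$, that is, $\|g\|^2\ge\kappa_0$.

\emph{Step 5: the cover.} Take the vectors $u$ with $\theta_u>0$. By \eqref{eq:chain}, $x'w>0$, $\|w\|\ge\kappa_0$, and $\kappa(w)\ge\|g\|^2\ge\kappa_0$. The blocks meeting one support contain at most $\bar bL$ observations, so $\delta\le\bar bLB$. Thus
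\[
\Lambda\le\frac{(\bar bLB)^2\sqrt n}{\kappa_0^3}=\frac{4\bar b^{\,2}L^4n^{3/2}}{m^2\kappa_0^3},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main} (Exactness with oracle power)}

Put $\eta_n:=(\log n)^{-1/4}$. If $\sqrt{\kappa_n(m_n)}\le4\eta_n$, take $\varphi_n\equiv\alpha$. Otherwise take the cover of Theorem~\ref{thm:cover} and the test of Theorem~\ref{thm:power}. Both choices are exact.

If $\liminf\kappa_n(m_n)>0$, the second case applies for large $n$, and $m_n<n$. Then $L=O\big((k+1)n\log n/(m_n\eta_n)\big)$, so
\[
\Lambda_n=O\Big(\frac{(k+1)^4n^{11/2}(\log n)^4}{m_n^6\,\eta_n^4}\Big)=O\Big(\frac1{\log n}\Big).
\]
Theorems~\ref{thm:power} and~\ref{thm:cover} give (i).

Under (ii), $\kappa(w_n)\to1$ and $w_n'x>0$. The unit vectors $w_n/\|w_n\|$ and $\tx/\|\tx\|$ therefore differ by $o(1)$ in norm. The eigenvalues of $\Omega$ are bounded above and away from zero, so the two standardized scores differ by $o_p(1)$. The normal limit in Theorem~\ref{thm:power} then gives $\E|\varphi^{w_n}-\varphi^{\tx}|\to0$. \qed

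\subsection{Proof of Proposition~\ref{prop:prim} (Primitive conditions)}

Write $m=m_n$.

(a) The space $\cZ_{S^c}$ has codimension at most $|S|$ in $\cZ$. For $|S|\le m$, the variable $(V_n-V(S))/\sigma_v^2$ is thus chi-squared with at most $m$ degrees of freedom. It exceeds $t$ with probability at most $2^{m/2}e^{-t/4}$. There are at most $(n+1)^m$ such sets, so $\max_S(V_n-V(S))/\sigma_v^2=O_p(m\log n)$. Meanwhile $V_n/(\sigma_v^2\dim\cZ)\to_p1$.

(b) We may take $x=\tx$ and $V_n=1$. Put $m':=mn^{1/48}$. For large $n$ we have $m'\ge2m$ and $m'/\tau_n\le n$. Fix $|S|\le m$. Let $\mu$, given by the vertex function $p$, attain $V(S)$. Since $\mu_{S^c}$ is an orthogonal projection of $x_{S^c}$, its norm is at most one.

Let $p_+$ be the largest number with $\vol\{p\ge p_+\}\ge m'/\tau_n$, and $p_-$ the smallest with $\vol\{p\le p_-\}\ge m'/\tau_n$. The vertices with $p>p_+$ or $p<p_-$ have volume less than $2m'/\tau_n\le2n$. In particular $p_-\le p_+$. For $t\in[p_-,p_+)$, at least $m'$ edges leave $\{p>t\}$, and at least $m'/2$ of them lie outside $S$. Integrating over $t$,
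\[
(p_+-p_-)\,m'/2\le\sum_{i\notin S}|\mu_i|\le\sqrt n .
\]

Truncate $p$ to $[p_-,p_+]$, and let $\mu^\circ\in\col(D_0)$ be the resulting vector. Then $|\mu_i^\circ|\le\min\{|\mu_i|,2\sqrt n/m'\}$. The set $S':=\{i\notin S:\mu_i^\circ\ne\mu_i\}$ has at most $2m'/\tau_n$ elements. Since $x'\mu^\circ=0$,
\begin{align*}
V(S)&\ge\sum_{i\notin S\cup S'}(x_i^2-2x_i\mu_i^\circ)
=1-\sum_{i\in S\cup S'}(x_i^2-2x_i\mu_i^\circ)\\
&\ge1-\Big(m+\frac{2m'}{\tau_n}\Big)\lambda_n-2\Big(\frac{2m'\lambda_n}{\tau_n}\Big)^{1/2}-\frac{4m\sqrt{n\lambda_n}}{m'} .
\end{align*}
Here $m'\lambda_n/\tau_n=O(n^{-1/144}\log n)$ and $m\sqrt{n\lambda_n}/m'=O(n^{-1/144})$. The bound tends to one, uniformly in $S$. \qed

\subsection{Proof of Proposition~\ref{prop:ring} (Polynomial trimming is needed)}

Fix a small $\epsilon>0$ and let the integer $j$ tend to infinity. Take a ring with an even number $N\sim j^{2+4\epsilon}$ of edges. Join the endpoints of each ring edge by $2j$ further internally disjoint paths of odd length $\ell\sim j^{2+3\epsilon}$. The graph is bipartite and $n\sim2j^{5+7\epsilon}$. For small $\epsilon$, eventually $n^a\le j$. Let $x$ be the cycle vector of the ring. Then $\tx=x$, $V_n=N$ and $\lambda_n=1/N$.

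After $j$ deletions, each ring edge still has $j$ intact parallel paths. Reroute the unit flow on each deleted ring edge evenly through $j$ of them. This gives $u\in\cZ_{S^c}$ with $u'x\ge N-j$ and $\|u\|^2\le N+\ell$. Hence
\[
\kappa_n(j)\ge\frac{(N-j)^2}{N(N+\ell)}\to1 .
\]

Let $\Xi$ be the diagonal indicator matrix of the ring. The matrix $M_D\Xi M_D$ is positive semidefinite, has rank at most $N$, and has top eigenvector $x$ with eigenvalue one. For $u\in\cZ$, the total flow between consecutive ring vertices is the same all around the ring. On the hyperplane where this flow is zero, the paths beside ring edge $i$ carry total flow $-u_i$. They contribute at least $\ell u_i^2/(2j)$ to $\|u\|^2$, so $u'\Xi u\le(2j/\ell)\|u\|^2$ on that hyperplane. By the Courant--Fischer theorem,
\[
M_D\Xi M_D=xx'/N+W,\qquad W\succeq0,\qquad\|W\|_F^2\le N(2j/\ell)^2\to0 .
\]

Under the null with $\varepsilon\sim N(0,I+\Xi)$, the vector $M_Dr$ is $N(0,M_D+xx'/N+W)$. Under $\varepsilon\sim N(0,I)$ and an independent $h\sim N(0,1)$, it is $N(0,M_D+xx'/N)$. The Kullback--Leibler divergence of the first law from the second is at most $\|W\|_F^2/4$. Their total variation distance thus tends to zero.

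Finally, in both cases draw $D\gamma$ independently from $N(0,s^2(I-M_D))$. As $s\to\infty$ with $n$ fixed, the law of $r$ approaches that of $M_Dr+D\gamma$ in total variation. For large $s$, the power of a valid test averaged over $h$ and $\gamma$ is therefore at most $\alpha+o(1)$. The infimum over $\gamma$ is no larger. \qed

\subsection{Proof of Proposition~\ref{prop:gap} (A power gap)}

There are arbitrarily large $3$-regular bipartite graphs with conductance at least a constant $\tau>0$, for example the Ramanujan graphs of \citet{MSS2015}. Let $x$ indicate a perfect matching. Then $\tx_i=x_i-1/3$, so
\[
\frac1{2n}\le\frac{\tx_i^2}{V_n}\le\frac2n\qquad\text{for all }i .
\]
Proposition~\ref{prop:prim}(b) gives $\kappa_n(m_n)\to1$.

Consider a support sign-flip test. Removing from $A_c$ the edges that lie on no cycle of $A_c$ does not change $\Pi_{A_c}$. Do this and discard empty supports. If none remains, the power is at most $\alpha$. Otherwise each vertex met by a support has two edges in it. Since degrees are three, the supports are vertex-disjoint. Let $A_1$ have the most vertices, and let $un$ be the number of edges in no support.

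The test observes a standard Gaussian vector on $\bigoplus_c\cZ_{A_c}$, shifted by a mean of squared norm
\[
h^2\sum_c\|\Pi_{A_c}\tx\|^2/V_n\le h^2(1-u/2).
\]
By the Neyman--Pearson lemma, its average power is at most $\cP(h\sqrt{1-u/2})$.

For a second bound, partition the vertices into the vertex sets of the supports and the remaining singletons. Each part other than that of $A_1$ has volume at most $n$. Each edge between parts lies in no support. The conductance bound shows that these other parts have total volume at most $2un/\tau$. Hence $A_2,\ldots,A_C$ contain at most $un/\tau$ edges, and the mean on them has norm at most $h\sqrt{2u/\tau}$.

Setting that mean to zero changes the law by at most $h\sqrt{2u/\tau}$ in total variation. After the change, the equal mixture over $\pm h$ is invariant under all $2^C$ sign changes, so its rejection probability is at most $\alpha$. The average power is therefore at most
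\[
\min\big\{\cP(h\sqrt{1-u/2}),\;\alpha+h\sqrt{2u/\tau}\big\}.
\]
This function is continuous on $[0,1]$, does not depend on $n$, and is everywhere less than $\cP(h)$. \qed

\subsection{Proof of Theorem~\ref{thm:complete} (Completeness with nuisance regressors)}

Work in $L^\infty(\R^n)$. Let $\mathcal K$ be the space of functions with mean zero under all the null laws in (a). Let $\mathcal O$ be the space of sums $\sum_Af_A(\Pi_Ar,r_{A^c})$ as in (b). Under the null, $\Pi_Ar=\Pi_A\varepsilon$. Flipping the errors in $A$ shows that $\mathcal O\subseteq\mathcal K$. We prove the reverse inclusion.

\emph{Step 1: an orbit identity.} Let $S_A$ change the signs of the coordinates in $A$, and let $\mu^A$ denote $\mu$ with its coordinates outside $A$ set to zero. Fix $F\in\mathcal K$ and $\mu\in\col(D)$. The function $e\mapsto\sum_{A\in\mathcal A}F(\mu+S_Ae)$ is even in each block. By taking uniform error laws, we see that it integrates to zero over every product of bounded symmetric sets, one per block. Such products generate the $\sigma$-field of blockwise even sets, so the function vanishes almost everywhere. Putting $y=\mu+e$,
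\begin{equation}\label{eq:orbit}
\sum_{A\in\mathcal A}F(S_Ay+2\mu^A)=0\qquad\text{for almost every }y .
\end{equation}

\emph{Step 2: averaging out the nuisance.} Let $\mathcal L_A:=\{\mu^A:\mu\in\col(D)\}$, whose orthogonal complement is $\cZ_A\oplus\R^{A^c}$. Let $\xi$ be standard Gaussian on $\col(D)$, and fix a free ultrafilter on the positive integers. For any $F\in L^\infty$, define $E_AF$ as the weak-$*$ limit along this ultrafilter of
\[
y\mapsto\E F(y+2j\xi^A),\qquad j=1,2,\ldots
\]
The operator $E_A$ is linear and commutes with translations. It fixes each function that is invariant under translation by $\mathcal L_A$. Moreover $E_AF$ is always so invariant, because the laws of $j\xi$ and $j\xi+\mu$ approach each other in total variation. In particular, $E_AF$ is almost everywhere a function of $(\Pi_Ay,y_{A^c})$.

Put $\cN:=\sum_{A\in\mathcal A}E_A$. For $F\in\mathcal K$, averaging \eqref{eq:orbit} over $\mu=j\xi$ and taking the limit gives $\sum_A(E_AF)\circ S_A=0$. Hence
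\[
\cN F=\sum_{A\in\mathcal A}\big\{E_AF-(E_AF)\circ S_A\big\}\in\mathcal O .
\]
Thus $\cN\mathcal K\subseteq\mathcal O\subseteq\mathcal K$.

\emph{Step 3: inverting $\cN$.} The operators $E_A$ need not commute. We use a triangularization like that for random walks on left regular bands \citep{Brown2000}. For $F\in L^\infty$, let $I(F)$ be the set of $A\in\mathcal A$ such that $F$ is $\mathcal L_A$-invariant. It always contains $\emptyset$. Let $\mathcal F_j$ be the span of the functions with $|I(F)|\ge j$. Then $\mathcal F_1=L^\infty$ and $\mathcal F_{|\mathcal A|+1}=\{0\}$.

By Step~2, $I(E_AF)\supseteq I(F)\cup\{A\}$. So $\cN$ preserves each $\mathcal F_j$. If $|I(F)|=j$, then
\[
(\cN-j)F=\sum_{A\notin I(F)}E_AF\in\mathcal F_{j+1}.
\]
It follows that $(\cN-j)\mathcal F_j\subseteq\mathcal F_{j+1}$, and therefore $\prod_{j=1}^{|\mathcal A|}(\cN-j)=0$. This polynomial has a nonzero constant term, so the identity equals $\cN P(\cN)$ for some polynomial $P$. For $F\in\mathcal K$ we have $P(\cN)F\in\mathcal K$, and hence $F=\cN P(\cN)F\in\mathcal O$. Apply this to $F=\varphi-\alpha$. \qed

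\begin{thebibliography}{99}
\small

\bibitem[Baldi and Rinott(1989)]{BaldiRinott1989}
Baldi, P. and Y. Rinott (1989). On normal approximations of distributions in terms of dependency graphs. \emph{Annals of Probability} 17, 1646--1650.

\bibitem[Brown(2000)]{Brown2000}
Brown, K. S. (2000). Semigroups, rings, and Markov chains. \emph{Journal of Theoretical Probability} 13, 871--938.

\bibitem[C\u{a}linescu et~al.(2005)]{CKR2005}
C\u{a}linescu, G., H. Karloff, and Y. Rabani (2005). Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing} 34, 358--372.

\bibitem[Cattaneo et~al.(2018)]{CJN2018}
Cattaneo, M. D., M. Jansson, and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

\bibitem[Chen and Shao(2004)]{ChenShao2004}
Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. \emph{Annals of Probability} 32, 1985--2028.

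\bibitem[Chu et~al.(2018)]{Chu2018}
Chu, T., Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang (2018). Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. arXiv:1805.12051.

\bibitem[Conley(1999)]{Conley1999}
Conley, T. G. (1999). GMM estimation with cross sectional dependence. \emph{Journal of Econometrics} 92, 1--45.

\bibitem[Derumigny et~al.(2025)]{DGG2025}
Derumigny, A., L. Girard, and Y. Guyonvarch (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

\bibitem[Dutz and Zhang(2025)]{DutzZhang2025}
Dutz, D. and X. Zhang (2025). Limitations of randomization tests in finite samples. arXiv:2512.07099.

\bibitem[Halkiewicz(2026)]{H2026}
Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839, version of October 2026.

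\bibitem[Jochmans(2022)]{Jochmans2022}
Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{Journal of the American Statistical Association} 117, 887--896.

\bibitem[Kline et~al.(2020)]{KSS2020}
Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

\bibitem[Lehmann and Stein(1949)]{LehmannStein1949}
Lehmann, E. L. and C. Stein (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics} 20, 28--45.

\bibitem[Lei and Bickel(2021)]{LeiBickel2021}
Lei, L. and P. J. Bickel (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika} 108, 397--412.

\bibitem[Liu et~al.(2019)]{LSY2019}
Liu, Y. P., S. Sachdeva, and Z. Yu (2019). Short cycles via low-diameter decompositions. \emph{Proceedings of SODA}. arXiv:1810.05143.

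\bibitem[Marcus et~al.(2015)]{MSS2015}
Marcus, A. W., D. A. Spielman, and N. Srivastava (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics} 182, 307--325.

\bibitem[Parter and Yogev(2019)]{ParterYogev2019}
Parter, M. and E. Yogev (2019). Low congestion cycle covers and their applications. \emph{Proceedings of SODA}. arXiv:1812.04492.

\bibitem[Pouliot(2026)]{Pouliot2026}
Pouliot, G. A. (2026). An exact $t$-test. As cited in Halkiewicz (2026), Section 3.1.

\bibitem[Romano and Wolf(2000)]{RomanoWolf2000}
Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics} 28, 756--778.

\bibitem[Stein(1972)]{Stein1972}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium} 2, 583--602.

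\bibitem[Wen et~al.(2025)]{WenWangWang2025}
Wen, K., T. Wang, and Y. Wang (2025). Residual permutation test for regression coefficient testing. \emph{Annals of Statistics} 53, 724--748.

\end{thebibliography}

\end{document}
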